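# The Limits of Strict Cost Sharing: Vertex Cover Below Ratio Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The boosted sampling theorem of Gupta, Pál, Ravi and Sinha turns an α-approximation with β-strict cost shares into an (α+β)-approximation for the two-stage stochastic problem. For STEINER TREE every algorithm has 2-strict shares, so any better solver can be plugged in. For VERTEX COVER they use a particular 2-approximation. We ask what a better solver would cost.

For every fixed α < 2, there are n-vertex unit-cost graphs on which every α-approximation has strictness $n^{\Omega(1/\log\log n)}$, even with randomization and unlimited running time. For each fixed k, the same bound holds on k-hypergraphs for α < k, while every fixed α > k allows constant strictness.

Below ratio two, the best strictness is tied to Ruzsa–Szemerédi graphs. Ignoring running time, strictness $n^{o(1)}$ is attainable at every fixed ratio above one if and only if every graph that decomposes into induced matchings of linear size has only $n^{o(1)}$ of them. In contrast, on unit-cost graphs, constant *uni*-strictness is attainable at every fixed ratio above one.

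**Keywords:** stochastic optimization, boosted sampling, cost sharing, lower bounds, induced matchings

## 1. INTRODUCTION

A planner may buy resources now, or wait until a random set of clients appears and pay σ times as much. Gupta, Pál, Ravi and Sinha [14] proposed a simple plan, Boost-and-Sample: draw σ client sets, buy a solution for their union, and complete it when the real clients arrive. Its ratio is at most α+β. Here α is the ratio of the solver, and the *strictness* β measures how cheaply its solutions extend to new clients.

Can one lower α and keep β bounded? For STEINER TREE the answer in [14] is yes: a spanning tree heuristic is exchanged for a 1.55-approximation with no change in β. For VERTEX COVER, the pair (α, β) = (2, 6) comes from a Lipschitz property of one primal-dual algorithm. For k-hypergraphs only *uni-strictness* is shown, which handles one new client at a time and suffices for independent clients. A planner who can solve vertex cover exactly might expect to do better than these algorithms.

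**Our Results.** We show that the ratios 2 and k are thresholds for the method itself.

**Informal Main Result 1.1** *On k-hypergraphs, bounded strictness is possible at every fixed ratio above k and impossible at every fixed ratio below k. For graphs and ratios close to one, determining the best strictness amounts to the Ruzsa–Szemerédi problem for induced matchings of linear size.*

Let RS(n, γ) be the largest t such that some n-vertex graph is the union of t edge-disjoint induced matchings, each with at least γn edges. The formal statements are these.

- For fixed k ≥ 2 and α < k, strictness $n^{\Omega(1/\log\log n)}$ is necessary (Theorem 4.1). At ratio (1+ε)k, strictness $O(k^2/\varepsilon^3)$ is attainable in polynomial time (Theorem 4.4).
- Every weighted graph has a (1+ε)-approximation with strictness $O(\varepsilon^{-3})\,\mathrm{RS}(O(n/\varepsilon^2),\Omega(\varepsilon^2))$ (Theorem 5.1). Conversely, some ratio 1+Ω(γ) requires strictness Ω(γ)·RS(n, γ) on weighted graphs with $n^{O(1)}$ vertices (Theorem 5.4).
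- With unit costs, ratio 1+ε is compatible with uni-strictness $3e^{2/\varepsilon}$ (Theorem 6.1). So the two notions of strictness in [14] are far apart on one of that paper's own problems.

Theorems 5.1 and 6.1 are existence results, with no claim of polynomial running time. We also show that Boost-and-Sample itself can fail. With any (2−ε)-approximation, its ratio is $\Omega(\varepsilon^2\sigma)$ on a graph with $O(2^\sigma/\varepsilon^2)$ vertices (Theorem 4.6).

| Problem | Fixed ratio α | Uni-strictness | Strictness |
|---|---|---|---|
| Graphs | 2 | 1 [14] | 6 [14]; 2 (Section 4.2) |
| Graphs | 1 < α < 2 | O(1) for unit costs‡ | at least $n^{\Omega(1/\log\log n)}$; at most O(RS(O(n), Ω(1)))‡ |
| k-hypergraphs | α > k | 1 [14] | O(1) |
| k-hypergraphs | α < k | – | at least $n^{\Omega(1/\log\log n)}$ |

**Figure 1.1:** *Summary. Constants depend on α and k. ‡Upper bound with unrestricted running time.*

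**Related Work.** Strict cost shares originate in [13]. For Steiner forest, Fleischer et al. [9] proved a constant lower bound for one particular algorithm, and Gupta and Kumar [12] obtained constant strictness for groups of clients. Immorlica et al. [15] used averaging over random client sets to limit *cross-monotone* shares for vertex cover. That is a different property, which does not involve a solver. We know of no earlier superconstant lower bound on strictness for vertex cover that holds for all algorithms of a given ratio above one.

The stochastic problem has since been approximated within 4+ε [23] and 2+ε [24] by linear programming. With unlimited time, polynomially many samples give 1+ε [5]. Our lower bounds therefore concern the framework of [14], and not the stochastic problem itself.

Two is also the threshold for polynomial time under the Unique Games Conjecture [16], and a recent preprint proves NP-hardness [20]. It is the threshold for small linear programs too [2]. None of these results constrains an exact solver. Fleming and Yoshida [10] (see also [25]) show that (1+ε)-approximations for vertex cover, for some ε > 0, have polynomial *sensitivity* to the deletion of one edge. Sensitivity compares two outputs, whereas strictness only asks that one output be cheap to extend. Indeed, Theorem 6.1 shows that single edges cannot yield our bound.

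Ruzsa–Szemerédi graphs [22] govern matching problems in the streaming [11] and dynamic [3] settings. For fixed γ < 1/4, the best published bounds we know are $n^{\Omega(1/\log\log n)}\le \mathrm{RS}(n,\gamma)\le n^{1-o(1)}$; see [8, 11, 21]. By Theorem 5.1, a better order of exponent in Theorem 4.1 for graphs would improve this lower bound. Our construction combines the Borsuk graph of Erdős and Hajnal [7] with the use of linear functionals and margins on a grid from [8, 11].

## 2. MODEL AND NOTATION

An instance is a hypergraph G = (V, E) with n vertices and costs $c_v>0$. It is a *k-hypergraph* if its edges have at most k vertices. The clients are the edges.

For S ⊆ E, let OPT(S) be a cheapest vertex cover of S, and let τ(S) be its cost. For F ⊆ V, let S − F be the set of edges of S that are disjoint from F. Thus τ(S − F) is the least cost of extending F to cover S. A function evaluated on a set denotes its sum over that set.

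An *algorithm* $\mathcal A$ assigns to each S ⊆ E a random cover $\mathcal A(S)$ of S. It is an *α-approximation* if $\mathbf E\,c(\mathcal A(S))\le\alpha\,\tau(S)$ for every S.

### 2.1 Cost sharing functions

**Definition 2.1** Nonnegative numbers ξ(U, e) are *β-strict cost shares* for $\mathcal A$ if, for every U ⊆ E:

- **P1.** ξ(U, e) = 0 for e ∉ U.
- **P2.** ξ(U, U) ≤ τ(U).
- **P3.** $\mathbf E\,\tau(U-\mathcal A(S))\le\beta\,\xi(U,U\setminus S)$ for every S ⊆ U.

They are *β-uni-strict* if P3 is required only when |U∖S| = 1.

Let β\*(n, α) be the infimum of those β for which every weighted n-vertex graph has an α-approximation with β-strict shares.

**Remark 2.2** This is the definition of [14], with expectations and without a limit on running time. Random shares can be replaced by their means. The partial payments $p_v$ allowed in [14, Section 5.2] are also covered: as observed there, one can buy v with probability $p_v/c_v$ instead. Our lower bounds apply to all these variants.

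## 3. LOWER BOUNDS VIA ALMOST-COVERS

Call a random set C ⊆ V a *q-cover* of S if each edge of S is missed by C with probability at most q. Let $\Phi_q(S)$ be the least expected cost of a q-cover of S. A strict algorithm forces this relaxation to have a small gap.

**Theorem 3.1** *If an α-approximation has β-strict shares, then for all U ⊆ E and q ∈ [0, 1],*
$$\tau(U)\le\alpha\,\Phi_q(U)+\beta q\,\tau(U).$$

PROOF. Fix an outcome C of an optimal q-cover of U. Put T = U − C and S = U∖T. Since C covers S,
$$\tau(U)\le \mathbf E\,c(\mathcal A(S))+\mathbf E\,\tau(U-\mathcal A(S))\le\alpha\,c(C)+\beta\,\xi(U,T).$$
Now average over C. Each edge lies in T with probability at most q, so P2 gives $\mathbf E\,\xi(U,T)\le q\,\tau(U)$. ∎

## 4. THE THRESHOLD FOR VERTEX COVER

### 4.1 Below the threshold

**Theorem 4.1** *Fix k ≥ 2 and 1 ≤ α < k. For all large n, there is a k-uniform hypergraph with n unit-cost vertices on which every α-approximation with β-strict shares has $\beta\ge n^{\Omega(1/\log\log n)}$.*

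PROOF. Choose 0 < δ ≤ 1/(2k) with $\alpha(1/k+\delta)\le(1-\delta)^2$. Define the constants
$$r=\sqrt{\ln(1/\delta)},\qquad \rho=2r+\sqrt k,\qquad h=\delta/(5k).$$
Let d be large and let $m=\lceil\sqrt d\,\rceil$. All distances below are Euclidean.

**The vertices.** Cut $[0,1]^{kd}$ into $n=m^{kd}$ congruent cubes, and let V be the set of their centers. Each point is within $\sqrt k/2$ of the center of its cube. Write a vertex as $x=(x^1,\dots,x^k)$, with blocks in $\mathbb R^d$. The shift $\omega x=(x^2,\dots,x^k,x^1)$ permutes V.

**The edges.** Distinct vertices $y_1,\dots,y_k$ form an edge if some x ∈ V, called a *witness*, satisfies $\|y_i-\omega^{i-1}x\|\le\rho$ for all i.

**Claim 4.2** *For large d, τ(E) ≥ (1−δ)n.*

**Claim 4.3** *For large d, $\Phi_q(E)\le(1/k+\delta)n$, where $q=2k^2\exp(-h^2d/(2\rho^2))$.*

Given the claims, Theorem 3.1 yields
$$\beta q\ge1-\frac{\alpha(1/k+\delta)}{1-\delta}\ge\delta.$$
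Hence $\beta\ge e^{\Omega(d)}$, and d = Θ(log n / log log n). For other values of n, take the largest d that fits and add isolated vertices. ∎

**Proof of Claim 4.2:** We use concentration in the unit cube [17, Chapter 2]. In any dimension, the points at distance at least r from a set of volume at least 1/2 have volume at most $e^{-\pi r^2}$. For our r, this is less than δ.

It follows that two closed sets A and B of volume at least δ are within distance 2r. Indeed, let μ be a median of dist(·, A). Concentration around {dist(·, A) ≥ μ} shows that μ < r. Concentration around {dist(·, A) ≤ μ} shows that B has a point within r of that set.

Passing from cubes to centers, any two sets of at least δn vertices are within distance ρ. So if I ⊆ V has at least δn vertices, then fewer than δn vertices are farther than ρ from I. Consequently, for all but kδn ≤ n/2 vertices x, every shift $\omega^{i-1}x$ is within ρ of some $y_i\in I$.

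For uniform x and i ≠ j, the quantity $\|x^i-x^j\|^2$ is a sum of d independent variables in [0, 1], each of mean $(1-m^{-2})/6\ge1/8$. Thus for all but o(n) vertices x, the k shifts are pairwise more than 2ρ apart.

Choose x with both properties. Its $y_i$ are distinct and form an edge inside I. Therefore the complement of any cover has fewer than δn vertices. ∎

**Proof of Claim 4.3:** Draw a uniformly from $\{\pm1/\sqrt d\}^d$, and set
$$C_a=\{y\in V:\ \langle a,y^1\rangle\ge\max_j\langle a,y^j\rangle-2h\}.$$

*Size.* Fix a and let y be uniform. The scores $\langle a,y^j\rangle$ are independent and identically distributed. If $y\in C_a$, then the first score is either the strict maximum or within 2h of another score. The former has probability at most 1/k.

The difference of two scores is $d^{-1/2}$ times a sum of d independent symmetric variables, each bounded by 1 and of variance at least 1/8. By the Berry–Esseen theorem, it lies in [−2h, 2h] with probability at most $4h\sqrt{8/(2\pi)}+O(d^{-1/2})\le5h$. Hence $|C_a|\le(1/k+\delta)n$.

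*Coverage.* Fix an edge $\{y_1,\dots,y_k\}$ and a witness x. The $k^2$ vectors $z_{ij}=y_i^j-(\omega^{i-1}x)^j$ have norm at most ρ. By Hoeffding's inequality, with probability at least 1−q they all satisfy $|\langle a,z_{ij}\rangle|\le h$.

In that event, let i maximize $\langle a,x^i\rangle$, and call the maximum M. The first block of $\omega^{i-1}x$ is $x^i$. So the first score of $y_i$ is at least M−h, and all its scores are at most M+h. Thus $y_i\in C_a$. ∎

### 4.2 Above the threshold

The threshold k cannot be raised. The proof uses a strongly convex regularizer, a standard source of stability; see [18] for its use in graph algorithms.

**Theorem 4.4** *For 0 < ε ≤ 1, k-hypergraph vertex cover has a deterministic (1+ε)k-approximation with $81k^2/\varepsilon^3$-strict shares. The algorithm and the augmentation run in polynomial time.*

PROOF. Let δ = ε/3 and $f(x)=\sum_vc_v(x_v+\delta x_v^2)$. Let $x^S$ minimize f subject to x ≥ 0 and x(e) ≥ 1 for e ∈ S. This is a convex quadratic program, and $f(x^S)\le(1+\delta)\tau(S)$. The set $\mathcal A(S)=\{v:x^S_v\ge(1-\delta)/k\}$ covers S. Its cost is at most $k\frac{1+\delta}{1-\delta}\tau(S)\le(1+\varepsilon)k\,\tau(S)$.

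Let $y_e$ be optimal multipliers in the program for U. The optimality conditions give
$$y(U)=\langle\nabla f(x^U),x^U\rangle\le2f(x^U)\le3\tau(U),$$
so $\xi(U,e)=y_e/3$ satisfies P1 and P2.

The Lagrangian is strongly convex and is minimized over x ≥ 0 at $x^U$. Therefore, for S ⊆ U,
$$f(x^U)+\delta\sum_vc_v(x^S_v-x^U_v)^2\le f(x^S)+\sum_{e\in U}y_e(1-x^S(e))\le f(x^U)+y(U\setminus S).$$
To augment, buy each $v\notin\mathcal A(S)$ with $x^U_v\ge1/k$. Each such v has $x^U_v-x^S_v>\delta/k$. The total cost is thus at most $k^2\delta^{-3}y(U\setminus S)$. ∎

For graphs, the threshold itself is attained [14]. We will need a sequential version of the Lipschitz property in [14, Claim 5.7], for the algorithm of Bar-Yehuda and Even [1].

Given a list L of graph edges, start with residual costs r = c. For each edge e = uv in turn, set $y^L_e=\min(r_u,r_v)$ and subtract it from $r_u$ and $r_v$. Let $p^L=c-r$ be the final payments, and let $Y(L)=\sum_ey^L_e$. Every edge of L has a fully paid endpoint, and weak duality gives
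$$\|p^L\|_1=2Y(L)\le2\tau(L).$$

Let Round(L) contain each v with probability $p^L_v/c_v$. It covers L and has expected cost 2Y(L). For any two lists, buying the missing vertices that are fully paid in L shows that
$$\mathbf E\,\tau(L-\mathrm{Round}(L'))\le\|p^L-p^{L'}\|_1.\tag{4.1}$$

**Claim 4.5** *If L′ is obtained from L by deleting a set T of edges, then $\|p^L-p^{L'}\|_1\le2y^L(T)$. In particular, $Y(L')\ge Y(L)-y^L(T)$.*

PROOF. Process the two lists in parallel. A common edge maps $(r_u,r_v)$ to $((r_u-r_v)^+,(r_v-r_u)^+)$, and this map does not increase $\ell_1$ distances. An edge e ∈ T increases the distance between the residual vectors by at most $2y^L_e$. ∎

With a fixed order on E, it follows that Round is a 2-approximation with 2-strict shares $y^L$.

### 4.3 Boost-and-Sample itself

Strictness is a sufficient condition, so Theorem 4.1 alone does not show that the sampling algorithm fails. A separate example does, with a loss that is linear in σ and logarithmic in n.

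**Theorem 4.6** *For 0 < ε ≤ 1 and every integer σ ≥ 1, there is a unit-cost graph on $O(2^\sigma/\varepsilon^2)$ vertices with the following property. For every (2−ε)-approximation $\mathcal A$, some distribution makes the ratio of Boost-and-Sample at least $\varepsilon^2\sigma/8$, even with optimal recourse.*

PROOF. Let d be the least integer with $2^{\sigma+2-d}\le\varepsilon^2/8$. Take the complete graph on $\mathbb F_2^d$, so $n=2^d$. For b ≠ 0, the distribution $\pi_b$ chooses z uniformly subject to ⟨b, z⟩ = 1 and presents the perfect matching $\{\{x,x+z\}:x\in\mathbb F_2^d\}$. The hyperplane ⟨b, x⟩ = 0 covers every scenario, so the optimum is at most n/2.

Choose b ≠ 0 uniformly. Let $z_1,\dots,z_\sigma$ describe the samples, and let z describe the realized scenario. The set I of vertices not bought in the first stage has $\mathbf E|I|\ge\varepsilon n/2$. The recourse costs σφn/2, where φ = |I ∩ (I+z)|/n.

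If z were replaced by an independent uniform vector, we would have $\mathbf E\varphi=\mathbf E(|I|/n)^2\ge\varepsilon^2/4$. In both experiments, $(z_1,\dots,z_\sigma,z)$ is linearly dependent with probability at most $2^{\sigma+2-d}$. Conditioned on independence it is uniform among independent tuples, by invariance under invertible linear maps. So the two laws are within total variation distance $\varepsilon^2/8$.

Hence $\mathbf E\varphi\ge\varepsilon^2/8$ in the real experiment, and some b attains this bound. ∎

## 5. STRICTNESS AND INDUCED MATCHINGS

### 5.1 The upper bound

**Theorem 5.1** *Let 0 < ε ≤ 1 and s = ⌈48/ε⌉. Then*
$$\beta^*(n,1+\varepsilon)\le7s^3\,\mathrm{RS}\big(s^2n,\ 1/(4s^2)\big).$$

Fix a weighted n-vertex graph, and set
$$\delta=1/s,\quad\eta=6\delta\le\varepsilon/8,\quad N=n/\delta^2,\quad K=8\delta^{-2}\,\mathrm{RS}(N,\delta^2/4),\quad q=1/K.$$
The proof rests on two claims. The first says that q-covers are cheap to repair. The second constructs an algorithm when the distribution of the pair (S, U) is known.

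**Claim 5.2** *If C is a q-cover of S, then $\mathbf E\,\tau(S-C)\le\eta\,\mathbf E\,c(C)$.*

**Claim 5.3** *Let ℓ ≥ 1 be an integer, and let P be a distribution on pairs S ⊆ U ⊆ E. Suppose that every U in its support has τ(U) ≤ Z, and that Pr[e ∉ S | U] ≤ q/ℓ for all e ∈ U. Then each S in the support has a random cover $\mathcal A(S)$ such that*

1. *$\mathbf E\,c(\mathcal A(S))\le(1+2\eta)Z$ for every such S, and*
2. *$\mathbf E_{(S,U)\sim P}\,\mathbf E\,\tau(U-\mathcal A(S))\le4Z/\ell$.*

**Proof of Theorem 5.1:** Write $\Phi=\Phi_q$. It is monotone, and Claim 5.2 gives Φ ≤ τ ≤ (1+η)Φ. Let β = (4/η + 8)K. This is at most 5K/η, which is within the stated bound.

**Minimax.** The pairs $(\mathcal A,\xi)$ in which $\mathcal A$ is a (1+ε)-approximation and ξ satisfies P1 and P2 form a nonempty polytope. Each inequality in P3 is linear on it, and those with S = U hold automatically. By the minimax theorem, it suffices to satisfy the λ-average of these inequalities, for each distribution λ on pairs S ⊊ U.

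Fix λ. Set w(∅) = 0, and for U ≠ ∅ define
$$w(U)=\max_{e\in U}\sum_{S\not\ni e}\lambda(S,U).$$
Let $B=\sum_Uw(U)\tau(U)$. Let ξ(U, ·) place all of τ(U) on an edge attaining the maximum. It remains to find a (1+ε)-approximation with
$$\sum_{S\subsetneq U}\lambda(S,U)\,\mathbf E\,\tau(U-\mathcal A(S))\le\beta B.\tag{5.1}$$

**Φ changes slowly.** By linear programming duality, for each U there are multipliers y ≥ 0 on U with
$$\Phi(U)=\min_{C\subseteq V}\,[c(C)+y(U-C)]-q\,y(U).$$
Taking C = OPT(U) shows that y(U) ≤ Kτ(U). Averaging the bracket over an optimal q-cover of S ⊆ U shows that Φ(U) ≤ Φ(S) + y(U∖S). Hence
$$\sum_S\lambda(S,U)\,(\Phi(U)-\Phi(S))\le w(U)\,y(U)\le K\,w(U)\,\tau(U).\tag{5.2}$$

**Pairs in different levels.** For uniform θ ∈ [0, 1), give each nonempty S the *level* $\lfloor\theta+\eta^{-1}\ln\Phi(S)\rfloor$. The empty set gets a level of its own. A pair S ⊊ U is split between levels with probability at most
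$$\min\Big\{1,\ \frac1\eta\ln\frac{\Phi(U)}{\Phi(S)}\Big\}\le\frac2\eta\Big(1-\frac{\Phi(S)}{\Phi(U)}\Big).$$
Since τ(U) ≤ 2Φ(U), inequality (5.2) lets us fix θ so that the sum of λ(S, U)τ(U) over split pairs is at most 4KB/η. This bounds their contribution to (5.1), whatever $\mathcal A$ is.

**Pairs in one level.** Consider a level $\mathcal L$ with $W=\sum_{U\in\mathcal L}w(U)>0$. Let Z be the largest value of τ on $\mathcal L$. Every $S\in\mathcal L$ satisfies
$$Z\le(1+\eta)e^\eta\,\tau(S)\le2\tau(S).$$

Choose an integer ℓ ≥ 1 with $\ell K\,w(U)\ge\sum_S\lambda(S,U)$ for all U. This is possible because w(U) vanishes only when the sum does. For S ⊊ U, both in $\mathcal L$, put P(S, U) = λ(S, U)/(ℓKW). For $U\in\mathcal L$, choose P(U, U) ≥ 0 so that the marginal probability of U is w(U)/W. Then Pr[e ∉ S | U] ≤ q/ℓ for e ∈ U.

Use Claim 5.3 to define $\mathcal A(S)$ on the support of P. Its expected cost is at most
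$$(1+2\eta)Z\le e^{4\eta}\tau(S)\le(1+\varepsilon)\tau(S).$$
The contribution to (5.1) of the pairs inside $\mathcal L$ is at most
$$\ell KW\cdot4Z/\ell\le8K\sum_{U\in\mathcal L}w(U)\tau(U).$$

Do this for every level with W > 0, and put $\mathcal A(S)=\mathrm{OPT}(S)$ for all remaining S. The levels are disjoint, so $\mathcal A$ is well defined. Adding the contributions gives (5.1). ∎

We now prove the claims. The first extracts induced matchings in the manner of Goel et al. [11].

**Proof of Claim 5.2:** Let $\mu=\mathbf E\,c(C)$ and $x_v=\Pr[v\in C]$. We may assume S ≠ ∅, so that μ > 0.

Call v *light* if $x_v<\delta$, and *heavy* if $x_v\ge1-2\delta$. Every edge uv ∈ S has $x_u+x_v\ge1-q\ge1-\delta$, so each neighbor of a light vertex is heavy. Buying the heavy vertices outside C therefore handles all edges with a light endpoint. Its expected cost is at most 2δμ/(1−2δ) ≤ 3δμ.

The set V′ of non-light vertices costs at most μ/δ. Put ν = δμ/n, and replace each v ∈ V′ by $\lfloor c_v/\nu\rfloor$ copies. Join two copies when their originals form an edge of S. Add isolated vertices to reach exactly N vertices.

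Let M(C) be a maximum matching among the copies of V′∖C. Consider the vertices of V′∖C that have no unmatched copy. By maximality they cover the edges of S − C inside V′, and they cost at most (2|M(C)| + n)ν. So it suffices to show that $\mathbf E|M(C)|\le n$, which bounds this second expected cost by 3δμ.

Suppose instead that $\mathbf E|M(C)|>n=\delta^2N$. Draw t = K/2 independent samples $C_1,\dots,C_t$ of C. Let $M_i$ consist of those edges of $M(C_i)$ whose originals are covered by every $C_j$ with j ≠ i. Each edge is retained with probability at least 1 − tq = 1/2. Hence some outcome has $\sum_i|M_i|\ge t\delta^2N/2$.

Since $|M_i|\le N/2$, at least $t\delta^2/2=2\,\mathrm{RS}(N,\delta^2/4)$ of these matchings have at least $\delta^2N/4$ edges. For i ≠ j, every edge of $M_j$ touches a copy of a vertex of $C_i$, and no edge of $M_i$ does. So the matchings are edge-disjoint and induced in their union. As $\mathrm{RS}(N,\delta^2/4)\ge1$, this is a contradiction. ∎

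For the second claim, the algorithm invents a random history of edge arrivals and departures that ends in S. It covers the start of that history optimally, and handles later edges in order of age.

**Proof of Claim 5.3:** Define a Markov chain
$$U_0\supseteq S_1\subseteq U_1\supseteq S_2\subseteq\cdots\supseteq S_\ell\subseteq U_\ell.$$
Draw $U_0$ from the marginal of U under P. Draw $S_i$ from P conditioned on $U=U_{i-1}$, and $U_i$ from P conditioned on $S=S_i$. Both $(S_i,U_{i-1})$ and $(S_i,U_i)$ have law P. Consequently the chain, read backwards, follows the same two transition rules.

Let $C=\mathrm{OPT}(U_0)$, and let $L_0$ be the empty list. Obtain $L_i'$ from $L_{i-1}$ by deleting the edges outside $S_i$. Obtain $L_i$ from $L_i'$ by appending the edges of $(U_i\setminus S_i)-C$ in a fixed order. Then $L_i'$ lists $S_i-C$, and $L_i$ lists $U_i-C$. The set
$$F_i=C\cup\mathrm{Round}(L_i')$$
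covers $S_i$. It depends only on the chain up to $S_i$ and on the rounding coins.

**The algorithm.** Given S, choose i uniformly from {1, …, ℓ}, and output a sample of $F_i$ conditioned on $S_i=S$.

**Cost.** Condition on $S_i=S$, and follow an edge e ∈ S backwards. A step from $S_j$ to $U_{j-1}$ never loses it. A step from $U_j$ to $S_j$ loses it with probability at most q/ℓ. So $e\in U_0$ with probability at least 1−q.

Under this conditioning, C is therefore a q-cover of S, and it always costs at most Z. Claim 5.2 gives
$$\mathbf E\,c(F_i)\le Z+2\,\mathbf E\,\tau(S-C)\le(1+2\eta)Z.$$

**Augmentation.** Given $S_i$, the sets $U_i$ and $F_i$ are independent. Thus $(S,U,\mathcal A(S))$ has the law of $(S_i,U_i,F_i)$ for uniform i. Since $L_i'$ is a prefix of $L_i$, its payments are no larger, and (4.1) gives
$$\mathbf E\,\tau(U_i-F_i)\le2\,\mathbf E\,[Y(L_i)-Y(L_i')].$$

Given the chain up to $U_{i-1}$, each edge of $L_{i-1}$ is deleted with probability at most q/ℓ. Also $Y(L_{i-1})\le\tau(U_{i-1})\le Z$. Claim 4.5 therefore gives
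$$\mathbf E\,Y(L_i')\ge\mathbf E\,Y(L_{i-1})-qZ/\ell.$$
The sum over i telescopes:
$$\sum_{i=1}^{\ell}\mathbf E\,\tau(U_i-F_i)\le2\,(\mathbf E\,Y(L_\ell)+qZ)\le4Z.$$
Dividing by ℓ finishes the proof. ∎

### 5.2 The converse

**Theorem 5.4** *There are constants κ > 0 and b ∈ ℕ such that, for all n ≥ 2 and 0 < γ ≤ 1/4,*
$$\beta^*(n^b,\ 1+\kappa\gamma/12)\ge\frac{\kappa\gamma}{16}\,\mathrm{RS}(n,\gamma).$$

PROOF. We use PCPs of proximity [4], in the form of Dinur's assignment tester [6] with its constraints written as clauses. There is a constant κ ∈ (0, 1] such that every satisfiable circuit Γ(x) has a 3-CNF formula ψ(x, z), of size polynomial in that of Γ, with two properties:

- If Γ accepts x, then some z satisfies ψ(x, z).
- For all x and z, the fraction of violated clauses is at least κ times the relative Hamming distance from x to the nearest accepted input.

Let H be a graph on {1, …, n} made of t = RS(n, γ) induced matchings $M_1,\dots,M_t$. Let $a_j$ be the indicator vector of the vertices of $M_j$. A circuit of size $O(n^3)$ accepts exactly $a_1,\dots,a_t$. Let its formula ψ have m clauses. Build a graph as follows.

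- For each i ≤ n, take a pair of *input vertices* labeled $x_i$ and $\neg x_i$, each of cost 1/n.
- For each clause, take a triangle labeled by its literals, each vertex of cost 1/m.
- Join any two vertices with opposite labels.
- Place a copy of H on the input vertices $x_1,\dots,x_n$.

The graph has $n^{O(1)}$ vertices, and their total cost is 5.

*A cheap almost-cover.* Choose j uniformly and extend $a_j$ to a satisfying assignment. Select the true input vertices and one true vertex from each triangle. This set costs 2, and the only edges inside it are those of $M_j$. Its complement shows that $\Phi_{1/t}(E)\le3$.

*No cheap cover.* An independent set I contains at most one vertex of each pair and each triangle. If its cost is 2−ζ, it misses at most ζn pairs and at most ζm triangles. Its labels extend to an assignment (x, z) that violates at most ζm clauses. So x differs from some $a_j$ in at most ζn/κ positions.

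Every edge of $M_j$ has an endpoint i whose input vertex $x_i$ is outside I. For that i, either the pair is missed, or x differs from $a_j$ in position i. Hence γ ≤ ζ + ζ/κ, which gives τ(E) ≥ 3 + κγ/2.

Theorem 3.1, with α = 1 + κγ/12, now yields
$$\frac\beta t\ge1-\frac{3+\kappa\gamma/4}{3+\kappa\gamma/2}\ge\frac{\kappa\gamma}{16}.\qquad∎$$

Theorems 5.1 and 5.4 together give the equivalence.

**Corollary 5.5** *We have $\beta^*(n,\alpha)\le n^{o(1)}$ for every fixed α > 1 if and only if $\mathrm{RS}(n,\gamma)\le n^{o(1)}$ for every fixed γ > 0.*

## 6. INDEPENDENT DECISIONS: A SEPARATION

When clients arrive independently, [14] needs only uni-strictness. The hard graphs of Theorem 4.1 have unit costs, and on such graphs this weaker property has no threshold at two.

**Theorem 6.1** *For 0 < ε ≤ 1, every unit-cost graph has a (1+ε)-approximation with $3e^{2/\varepsilon}$-uni-strict shares.*

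PROOF. We apply the exponential mechanism [19] to the vertices of a maximal matching. Fix an order on E. Let M(S) be the greedy maximal matching of S, and let W be its vertex set, so |W| ≤ 2τ(S).

Each X ⊆ W defines a cover $F_S(X)$ with three parts:

- the set X;
- the vertices outside W that have an S-neighbor in W∖X;
- one endpoint of each edge of S inside W∖X.

Let $g_S(X)$ be |X|, plus the number of those outside vertices, plus the number of those inside edges. Then $|F_S(X)|\le g_S(X)$ and $g_S(W\cap\mathrm{OPT}(S))\le\tau(S)$.

**The algorithm.** Draw X with probability $\mu_S(X)\propto\exp(-2g_S(X)/\varepsilon)$, and output $F_S(X)$. This distribution minimizes the mean of $g_S$ minus ε/2 times the entropy. Hence
$$\mathbf E\,g_S(X)\le\tau(S)+(\varepsilon/2)\,|W|\ln2\le(1+\varepsilon)\tau(S).$$

**The cost shares.** Fix U. For each f ∈ U, let $a_f$ be the probability that $\mathcal A(U\setminus\{f\})$ misses f. This equals the expected cost of augmentation. The edges of M(U) contribute at most τ(U) to $\sum_fa_f$.

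Now let f ∉ M(U) and S = U∖{f}. Then M(S) = M(U), so S and U have the same W. The difference $g_U(X)-g_S(X)$ is 0 or 1, and when it is 0 the set $F_S(X)$ covers f. It follows that $\mu_S(X)\le e^{2/\varepsilon}\mu_U(X)$ for every X.

For a fixed X, the difference is 1 only if f lies inside W∖X, or f is the only edge of U joining some outside vertex to W∖X. There are at most $g_U(X)$ such edges. Therefore
$$\sum_{f\in U}a_f\le\tau(U)+e^{2/\varepsilon}\,\mathbf E_{X\sim\mu_U}\,g_U(X)\le3e^{2/\varepsilon}\tau(U).$$
The shares $\xi(U,f)=a_f/(3e^{2/\varepsilon})$ prove the theorem. ∎
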